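# A Characterization of the Private Beliefs That Admit Strictly Truthful Sequential Peer Prediction

Claude

*Autonomous unpublished manuscript*

## Abstract

Honest evaluations can be strictly elicited from a homogeneous population with private beliefs, but not from an arbitrary heterogeneous one. We determine where the boundary lies for sequential mechanisms. Agents evaluate independent, a priori similar objects on a finite scale, payments are bounded, and the number of objects is hidden and may depend on the reports. The designer knows only that each belief lies in a given set of fully mixed distributions, which can be arbitrary.

We prove that honesty can be made the unique best response to honest peers, among all history-dependent strategies, if and only if every belief in the set is stochastically relevant and none is a nontrivial relabeling of a belief in the set. A mechanism that asks only for evaluations exists if and only if, in addition, no such relabeling is a limit of beliefs in the set. No rank condition is needed. Under honest reporting the expected number of objects is finite, although it can be very large.

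## Introduction

People who rate the same products seldom use a rating scale in the same way. Some are harsh, some are lenient, and some have tastes that few others share. Each also has her own idea of how the others will respond. A platform that rewards such evaluations cannot verify them, so it needs to know how much diversity an incentive scheme can tolerate.

Peer prediction scores an agent by comparing her reports with those of other agents (Miller, Resnick, and Zeckhauser 2005; Prelec 2004). When agents evaluate many similar objects, the relevant results fall into four groups.

*Mechanisms for structured beliefs* obtain strict truthfulness from an assumption about correlations, for example that their signs are known (Dasgupta and Ghosh 2013; Shnayder et al. 2016).

*Information-based mechanisms* pay a measure of dependence between reports (Kong and Schoenebeck 2019). They are indifferent to a renaming of the evaluations. The determinant mechanism of Kong (2020) needs finitely many objects, and it withstands agents whose reports depend on all their signals (Frongillo 2026). Its incentives vanish at beliefs that lack full rank, and Kong (2026) shows that this is unavoidable for a fixed number of objects if truthfulness is required at all beliefs.

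*Mechanisms with a random sample size* are studied by Aznag et al. (2026), for agents who apply one fixed reporting rule to every object.

*Characterizations* describe the sets of beliefs for which strict truthfulness is possible. They are known for a single object (Frongillo and Witkowski 2017) and for mechanisms that score each report separately (Zheng, Yu, and Chen 2021). For general mechanisms, necessary conditions are known. Signals must be stochastically relevant (Zhang and Chen 2014), and the set must not contain two beliefs that differ only by a relabeling (Zheng, Yu, and Chen 2021).

Our starting point is the work of Radanovic and Faltings (2015). They give a minimal, strictly truthful mechanism for homogeneous populations, and they use a swap of two labels to rule out strict truthfulness for heterogeneous ones. For the latter, they combine prediction reports with a hidden number of objects to enforce *consistent* reporting, that is, honesty up to a bijection. They leave open what can be done between the two extremes.

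We answer this question for sequential mechanisms and every set of fully mixed beliefs (Theorem 2). The two known necessary conditions turn out to be sufficient. Minimal mechanisms need exactly one further, topological, condition, which is automatic for open or closed sets. The incentives are exact and hold against all history-dependent strategies.

The main step is a mechanism for unrestricted populations (Theorem 1). The designer picks any smooth function of the joint distribution of reports. Every agent with a stochastically relevant belief then strictly prefers to report consistently, using a bijection that maximizes this function. We also characterize the open sets on which honesty can be made dominant against stationary peers (Theorem 3). Finally, for a natural set of beliefs with at least three evaluations, we show that no minimal mechanism with a fixed or geometric number of objects is strictly truthful (Proposition 2).

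These are results about what is possible. We do not model the cost of evaluating an object, and the incentives we construct can be small.

## The Setting

An agent evaluates objects $t=1,2,\dots$ one at a time. For object $t$ she observes a signal $x_t\in[k]=\{1,\dots,k\}$, where $k\ge2$. She submits a report $r_t\in[k]$, also called a *label*, before she sees the next object. The mechanism also obtains a peer report $y_t$ from a finite set $\mathcal Y$. This can be the report of one other agent or the vector of reports of several. The agent does not see it.

The agent believes that the pairs $(x_t,y_t)$ are independent with a common distribution $P$, her *belief*. We write $\mu(x)>0$ for her marginal and $p_x=P(\cdot\mid x)$ for her posterior. A belief is *fully mixed* if all its entries are positive, and *stochastically relevant* if $p_1,\dots,p_k$ are distinct. In the model of Radanovic and Faltings (2015),

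$$P(x,y)=\sum_\omega R(\omega)\,R(x\mid\omega)\,R'(y\mid\omega),$$

where $\omega$ is the type of the object, and $R(\cdot\mid\omega)$ and $R'(\cdot\mid\omega)$ describe how the agent thinks she and her peer perceive it. These two distributions coincide in a homogeneous population.

A *class* $\mathcal P$ is any nonempty set of fully mixed beliefs. It represents what the designer knows. For a permutation $\sigma$ of $[k]$, the *relabeling* $\sigma P$ is defined by $(\sigma P)(\sigma(x),y)=P(x,y)$. Norms are Euclidean, and $e_y$ denotes a unit coordinate vector.

### Strategies and Mechanisms

A *strategy* specifies each $r_t$ as a function of $x_1,\dots,x_t$ and a private random seed. It therefore defines an infinite sequence $r$, of which the mechanism reads an initial part. The sequence is *consistent* if there is a permutation $\sigma$ with $r_t=\sigma(x_t)$ for all $t$, which we write as $r=\sigma(x)$. A strategy is *stationary* if it applies one randomized rule independently to each signal. It is *honest* if, almost surely, every submitted report equals the signal.

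A *minimal mechanism* observes the pairs $(r_t,y_t)$ and may use private randomness. After each object it either continues or stops and makes a payment in $[0,1]$. If it never stops, it pays nothing. Beliefs may be wrong, so we require it to stop almost surely whenever the pairs are independent draws from any fixed fully mixed distribution. A *general mechanism* may also exchange other messages with the agent.

The agent maximizes her expected payment. A mechanism is *strictly truthful on* $\mathcal P$ if, for every $P\in\mathcal P$, an optimal strategy exists and all optimal strategies are honest.

This description covers any finite group of at least two agents. We run one copy of the mechanism for each agent and let everybody evaluate the same objects until all copies have stopped. Nobody is told when her own copy stops. If the copies are strictly truthful, honest reporting is a Bayes-Nash equilibrium in which any unilateral lie told with positive probability is costly.

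### Estimating Smooth Functions

Let $g$ be a real function of distributions $U$ on $[k]\times\mathcal Y$. A *representation* of $g$ consists of probabilities $a_0,a_1,\dots$ summing to one and functions $g_n$ of $n$ samples, such that

$$|g_n|\le a_n,\qquad K:=\sum_n (n+1)^5a_n<\infty,\qquad g(U)=\sum_n \mathbb E\,g_n(z_1,\dots,z_n), \tag{1}$$

where the $z_j$ are independent draws from $U$. The next lemma applies the Poisson estimator (see Beskos et al. 2006) to a Fourier series. Holtz, Nazarov, and Peres (2011) give related results on simulating smooth functions.

**Lemma 1.** *If $g$ is infinitely differentiable on $\mathbb R^{[k]\times\mathcal Y}$, then a positive multiple of $g$ has a representation.*

*Proof.* Multiply $g$ by a smooth cutoff that equals one on the unit cube, and extend it periodically. On distributions we then have $g(U)=\sum_\xi c_\xi e^{i\langle\xi,U\rangle}$, where $\xi$ ranges over integer vectors and $c_\xi$ decays faster than any power of $\|\xi\|$. Put $\lambda=1+\|\xi\|^2$ and

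$$h_{\xi,n}(z_1,\dots,z_n)=e^{-\lambda}\frac{\lambda^n}{n!}\prod_{j=1}^n\Big(1+\frac{i\,\xi(z_j)}{\lambda}\Big).$$

Then $\sum_n\mathbb E\,h_{\xi,n}=e^{i\langle\xi,U\rangle}$. Each factor of the product has modulus at most $1+1/\lambda$, so $|h_{\xi,n}|\le e^{-\lambda}(\lambda+1)^n/n!$.

Let $g_n=\mathrm{Re}\sum_\xi c_\xi h_{\xi,n}$ and $b_n=\sum_\xi|c_\xi|e^{-\lambda}(\lambda+1)^n/n!$, so that $|g_n|\le b_n$. Poisson moments are polynomial in the mean, and hence $\sum_n(n+1)^5b_n<\infty$. Dividing $g$, $g_n$ and $b_n$ by $\sum_n b_n$ gives (1). If this sum is zero, take $a_0=1$ and $g_0=0$. □

## Unrestricted Populations

In this section the designer knows nothing about the belief. We build a *consistency score*, which penalizes giving one label to different signals, and a *label score*, which determines the bijection that the agent prefers. Throughout, $q_t=p_{x_t}$ is the agent's posterior for object $t$. Given $x$ and $r$, the peer reports are independent with laws $q_t$.

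### Consistency without Prediction Reports

For $s\ne t$, the indicator $\mathbb 1_{y_s=y_t}$ has expectation $\langle q_s,q_t\rangle$. Radanovic and Faltings (2015) use such indicators on two proxy objects to simulate the quadratic scoring rule. If a heterogeneous agent supplies the proxies herself, she can exploit this rule. Up to an affine transformation, its symmetrized version has expectation $\|q_1\|^2-\langle q_1-q_2,q_1-q_3\rangle$, which rewards choosing proxies on opposite sides of $q_1$.

We therefore arrange the indicators so that the loss is a square. A *group* is a finitely supported vector of coefficients $\alpha=(\alpha_t)$ that sum to zero. One object, its *head*, has a coefficient $h\ge0$, and all other coefficients are nonpositive. The score of the group is

$$S(\alpha)=-\sum_{s\ne t}\alpha_s\alpha_t\mathbb 1_{y_s=y_t}=\sum_t\alpha_t^2-\Big\|\sum_t\alpha_te_{y_t}\Big\|^2 .$$

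Both terms on the right lie in $[0,2h^2]$, so $|S(\alpha)|\le2h^2$. Moreover,

$$\mathbb E[S(\alpha)\mid x,r]=\sum_t\alpha_t^2\|q_t\|^2-\Big\|\sum_t\alpha_tq_t\Big\|^2. \tag{2}$$

The last term vanishes when all objects in the group have the same signal. To put the first term beyond the agent's control, we give each object a fixed *budget* for its squared coefficients:

$$\ell_t=\frac1{(t+1)\ln(t+1)},\qquad w_t=3\ell_t^2,\qquad W=\sum_{t\ge1} w_t .$$

Two properties of this sequence matter. Since $\sum_t\ell_t=\infty$, later objects can balance an earlier one even if its label is rare. Since $\sum_t t\,w_t<\infty$, an index drawn in proportion to the budgets has finite mean.

Let $t^+$ be the next object after $t$ with the same label. Within each label we form two kinds of groups.

*Links.* Whenever $t^+$ exists, a link assigns $\ell_{t^+}$ to its head $t$ and $-\ell_{t^+}$ to $t^+$. After its links, such an object $t$ has the remaining budget

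$$v_t=w_t-\ell_{t^+}^2-\ell_t^2\,\mathbb 1_{\text{label } r_t\text{ was used before }t}\ \in[\ell_t^2,3\ell_t^2].$$

*Blocks.* Process in order the objects of the label for which $t^+$ exists. The first one heads a block with coefficient $\sqrt{v_t}$. At each later object $s$, let $d\ge0$ be the sum of the coefficients in the open block.

- If $\sqrt{v_s}<d$, then $s$ joins the block with coefficient $-\sqrt{v_s}$.
- Otherwise $s$ joins with coefficient $-d$ and *completes* the block. It also heads the next block, with coefficient $\sqrt{v_s-d^2}$.

All coefficients depend only on the reports.

**Consistency Score.**

1. Secretly draw an index $t$ with probability $w_t/W$.
2. Request objects until the link headed by $t$ is known and, if $t$ heads a block, until that block is complete.
3. Pay $\frac12+S_t/(4w_t)$, where $S_t$ is the total score of these one or two groups.

The squared head coefficients of these groups sum to at most $w_t$. Thus $|S_t|\le2w_t$, and the payment lies in $[0,1]$. Define

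$$V(x)=\sum_tw_t\|q_t\|^2,\qquad L(r,x)=\sum_{t:\ t^+\text{ exists}}\ell_{t^+}^2\|q_t-q_{t^+}\|^2,$$

$$\Delta_m(r,x)=\max\{\|q_s-q_t\|:\ s,t\le m,\ r_s=r_t\}.$$

**Lemma 2.** *For all sequences $x$ and $r$, the conditional expected consistency score is at most*

$$\frac12+\frac{V(x)-L(r,x)}{4W}. \tag{3}$$

*If $r$ is consistent and step 2 ends for every $t$, then $L=0$ and equality holds. Furthermore, for all $x$, $r$ and $m$,*

$$\Delta_m(r,x)^2\le4m^5L(r,x). \tag{4}$$

*Proof.* Extend the definition of $S_t$ by summing over only the completed groups headed by $t$, links included. When index $t$ is drawn, the payment is at most $\frac12+S_t/(4w_t)$. Indeed, equality holds if step 2 ends, and otherwise the payment is zero while this expression is nonnegative.

Average over $t$ and apply (2); all sums converge absolutely. The squared coefficients of object $t$ in completed groups add up to at most $w_t$. So the first terms of (2) contribute at most $V(x)$. The second terms contribute $-L$ for the links and a nonpositive amount for the blocks. This proves (3).

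If step 2 always ends, every budget is fully used. If $r$ is also consistent, all the second terms vanish, which gives equality.

Two objects $s,t\le m$ with the same label are joined by at most $m$ links, each of weight at least $\ell_m^2$ in $L$. By the Cauchy–Schwarz inequality, $L\ge\ell_m^2\|q_s-q_t\|^2/m$. Since $\ell_m\ge1/(2m^2)$, we obtain (4). □

**Lemma 3.** *Suppose the reports are independent and identically distributed, and every label has probability at least $\rho>0$. Then step 2 ends almost surely for every $t$, and the expected number of objects is finite.*

*Proof.* Fix $t$ and condition on $r_t=a$. Let $M$ be the first $m$ for which

$$\sum_{t<s\le m,\ r_s=a}\ell_s\ge2\ell_t .$$

A block headed by $t$ has head coefficient below $2\ell_t$, and $\sqrt{v_s}\ge\ell_s$. Step 2 therefore ends no later than the first occurrence of $a$ after $M$. The expected wait for that occurrence is at most $1/\rho$.

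Let $J$ be the least positive integer such that, for every $j\ge J$, label $a$ occurs at least $\rho j/2$ times among objects $t+1,\dots,t+j$. By Hoeffding's inequality, every moment of $J$ is bounded uniformly in $t$. For all $j$, the number of these occurrences is at least $\frac\rho2\max(0,j-J+1)$. As $\ell_s$ is decreasing, summation by parts gives, for $m\ge t+J$,

$$\sum_{t<s\le m,\ r_s=a}\ell_s\ \ge\ \frac\rho2\sum_{s=t+J}^m\ell_s\ \ge\ \frac\rho2\ln\frac{\ln(m+2)}{\ln(t+J+1)} .$$

With $\theta_t=\exp(4\ell_t/\rho)$, it follows that

$$M\le(t+J+1)^{\theta_t}\le(t+1)^{\theta_t}(J+1)^{\theta_1}.$$

The sequence $(\theta_t-1)\ln(t+1)$ is bounded. Hence $\mathbb E M\le C\,t$, where $C$ depends only on $\rho$. The claim follows from $\sum_tt\,w_t<\infty$. □

### Sequential Peer Prediction with Private Beliefs

The consistency score treats all bijections alike. To distinguish them, we would like to add a small multiple of an estimate of $g$. No fixed multiple is small enough in general, because two posteriors can be arbitrarily close, and then confusing their signals costs almost nothing.

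We solve this by multiplying the estimate of $g$ by an estimate of

$$D(P)=\prod_{a<b}\tfrac12\|p_a-p_b\|^2 .$$

The agent can manipulate this second estimate too. However, once she has used all $k$ labels, any inconsistency forces two labels to share a signal. The corresponding factor is then bounded in terms of the penalty $L$ that she already pays.

**Sequential Peer Prediction with Private Beliefs.** Given a representation (1) of $g$, the mechanism works as follows.

1. Toss a secret fair coin. On heads, run the Consistency Score and stop. On tails, continue with the steps below.
2. Request objects until the first time $\tau$ at which every label has been used at least $2(k-1)$ times.
3. Divide the first $2(k-1)$ objects of each label, in a fixed order, into one pair for each other label. For labels $a<b$, this gives objects $i,i'$ with label $a$ and $j,j'$ with label $b$. Set
$$\widehat D=\prod_{a<b}\tfrac12\langle e_{y_i}-e_{y_j},\,e_{y_{i'}}-e_{y_{j'}}\rangle .$$
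4. Draw $n$ with probability $a_n$ and request $n$ more objects. Let $z_j=(r_{\tau+j},y_{\tau+j})$.
5. Pay the *label score*
$$\frac12+\frac{\widehat D}{80\,WK\,\tau^5}\cdot\frac{g_n(z_1,\dots,z_n)}{a_n}.$$

Each factor of $\widehat D$ lies in $[-1,1]$, and $W,K\ge1$, so the payment lies in $[0,1]$. Under the assumptions of Lemma 3, both $\tau$ and $n$ have finite mean. This is therefore a minimal mechanism, and it uses finitely many objects in expectation under honest reporting.

**Theorem 1.** *Let $g$ have a representation. For every belief $P$, the largest expected payment over all strategies is*

$$\Phi(P)+c(P)\max_\sigma g(\sigma P), \tag{5}$$

*where $\Phi(P)$ does not depend on $g$, and $c(P)\ge0$ depends on the representation only through $K$. This value is attained by reporting $r=\sigma(x)$ for a maximizing $\sigma$.*

*If $P$ is stochastically relevant, then $c(P)>0$, and a strategy is optimal if and only if, almost surely, $r=\sigma(x)$ for some $\sigma$ that maximizes $g(\sigma P)$.*

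*Proof.* Given $x$ and $r$, let $D(r)$ and $G_n(r)$ be the conditional expectations of $\widehat D$ and $g_n(z_1,\dots,z_n)$. These statistics use disjoint sets of objects, and so do the factors of $\widehat D$. Define

$$B_n(r)=\tau(r)^{-5}D(r)\,G_n(r),\qquad B(r)=\sum_nB_n(r),$$

with $B_n(r)=0$ if $\tau(r)=\infty$. By Lemma 2, the conditional expected payment is at most

$$\frac12+\frac{V(x)-L(r,x)}{8W}+\frac{B(r)}{160\,WK}. \tag{6}$$

Equality holds almost surely for a strategy that is almost surely consistent. Its labels partition the objects exactly as the signals do, so Lemma 3 applies.

*Repairing a strategy.* Fix a strategy. Let $T$ be the first time at which no permutation maps $x_1,\dots,x_T$ to $r_1,\dots,r_T$. If there is no such time, $r$ is consistent and we set $r^*=r$. Otherwise we set $r^*=\sigma(x)$, where $\sigma$ is the lexicographically first permutation that fits all objects before $T$.

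The sequence $r^*$ is consistent and agrees with $r$ before $T$. Each $r^*_t$ depends only on $x_1,\dots,x_t$ and the seed, so $r^*$ is also generated by a strategy. We claim that

$$|B(r)-B(r^*)|\le10\,K\,L(r,x). \tag{7}$$

We may assume $T<\infty$. Fix $n$, and write $\tau=\tau(r)$, $\tau^*=\tau(r^*)$, $\Delta_m=\Delta_m(r,x)$ and $L=L(r,x)$. If $\tau+n<T$ or $\tau^*+n<T$, then $B_n(r)=B_n(r^*)$. Otherwise we bound the two terms separately. A term with an infinite stopping time is zero, so it needs no argument.

First let $m=\tau+n\ge T$. All $k$ labels occur in $r_1,\dots,r_m$. If every signal had received at most one label by time $m$, the map from signals to labels would be onto, and hence a bijection. This contradicts $m\ge T$. Some signal $u$ has therefore received two labels $a\ne b$. Every object up to time $m$ with either label has its posterior within $\Delta_m$ of $p_u$. So the factor of $D(r)$ for this pair satisfies

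$$\big|\tfrac12\langle q_i-q_j,\,q_{i'}-q_{j'}\rangle\big|\le2\Delta_m^2 .$$

The other factors have modulus at most one. By (4) and $m\le(n+1)\tau$,

$$|B_n(r)|\le2a_n\tau^{-5}\Delta_m^2\le8\,a_n(n+1)^5L .$$

Next let $m=\tau^*+n\ge T$. Now all $k$ signals occur in $x_1,\dots,x_m$. The same argument, with signals and labels exchanged, shows that $r$ has given one label to two different signals by time $m$. Their posteriors are within $\Delta_m$ of each other. Since $r^*$ is consistent, $D(r^*)=D(P)\le\Delta_m^2/2$. Therefore

$$|B_n(r^*)|\le2\,a_n(n+1)^5L .$$

Summing over $n$ proves (7).

*The value of the repaired strategy.* The time $\tau^*$ is the first at which each signal has occurred at least $2(k-1)$ times. It is almost surely finite and does not depend on the strategy. The random permutation $\sigma$ with $r^*=\sigma(x)$ is determined by time $\tau^*$, because all signals have appeared by then. Conditionally on the seed and on everything up to $\tau^*$, the later pairs $(r^*_t,y_t)$ are thus independent draws from $\sigma P$. By (1),

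$$\mathbb E\,B(r^*)=D(P)\,\mathbb E\big[(\tau^*)^{-5}g(\sigma P)\big].$$

Put $\Phi(P)=\frac12+\mathbb EV/(8W)$. By (6) and (7), the original strategy earns at most

$$\Phi(P)-\frac{\mathbb E\,L(r,x)}{16W}+\frac{D(P)}{160\,WK}\,\mathbb E\big[(\tau^*)^{-5}g(\sigma P)\big], \tag{8}$$

with equality if it is almost surely consistent. This gives (5), with

$$c(P)=\frac{D(P)\,\mathbb E[(\tau^*)^{-5}]}{160\,WK}.$$

*Strictness.* Let $P$ be stochastically relevant, so that $D(P)>0$. By (8), an optimal strategy has $L=0$ and a maximizing $\sigma$, almost surely. Since all signals occur almost surely, an inconsistent $r$ gives one label to two different signals, and then $L>0$ by (4). Hence an optimal strategy is almost surely consistent. The converse follows from the equality case of (8). □

With $g=0$, the best responses at every stochastically relevant belief are exactly the consistent strategies. This is the guarantee of Radanovic and Faltings (2015) for heterogeneous populations, now obtained without prediction reports.

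## Restricted Populations

We now let the designer know a class $\mathcal P$ that contains the agent's belief.

**Definition 1.** *A class $\mathcal P$ is* swap-free *if $\sigma P\notin\mathcal P$ for all $P\in\mathcal P$ and $\sigma\ne\mathrm{id}$. It is* separated *if no such $\sigma P$ lies in the closure of $\mathcal P$.*

The first part of the next proposition is essentially known (Zhang and Chen 2014; Radanovic and Faltings 2015; Zheng, Yu, and Chen 2021). We include a proof for sequential mechanisms.

**Proposition 1.** *If a general mechanism is strictly truthful on $\mathcal P$, then $\mathcal P$ is swap-free and all its beliefs are stochastically relevant. If the mechanism is minimal, then $\mathcal P$ is also separated.*

*Proof.* Suppose that $p_a=p_b$ for some $P\in\mathcal P$ and $a\ne b$. Whenever the agent observes $a$ or $b$, she can redraw her signal from $\{a,b\}$ with probabilities proportional to $\mu$. She then feeds the new signals to an optimal strategy. Their joint law with the peer reports is unchanged, so this dishonest strategy is also optimal, a contradiction.

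Suppose that $P,\sigma P\in\mathcal P$ with $\sigma\neq\mathrm{id}$. An agent with either belief can imitate the other by permuting her signals, so their optimal values are equal. Imitating an optimal strategy of the other agent is then optimal and dishonest, again a contradiction.

For a minimal mechanism, let $F(U)$ be the expected payment when the pairs $(r_t,y_t)$ are independent draws from $U$. Let $F_n(U)$ be the part of it paid by time $n$, and $H_n(U)$ the probability of continuing beyond time $n$. Both are polynomials, and

$$F_n\le F\le F_n+H_n .$$

At every fully mixed $U$ we have $H_n(U)\to0$, so $F$ is continuous there.

Suppose that $P_j\to\sigma P$, with $P_j,P\in\mathcal P$ and $\sigma\ne\mathrm{id}$. Truthfulness at $P_j$ gives $F(P_j)\ge F(\sigma^{-1}P_j)$. In the limit $F(\sigma P)\ge F(P)$, which contradicts strict truthfulness at $P$. □

### Strict Truthfulness

Our main result is that these are the only obstacles.

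**Theorem 2.** *Let $\mathcal P$ be any class of fully mixed beliefs.*

*(a) A general mechanism that is strictly truthful on $\mathcal P$ exists if and only if $\mathcal P$ is swap-free and all its beliefs are stochastically relevant. One report of the belief, made before the first object, is the only extra message needed.*

*(b) A minimal mechanism that is strictly truthful on $\mathcal P$ exists if and only if $\mathcal P$ is separated and all its beliefs are stochastically relevant.*

*In both cases the mechanism can be chosen to use finitely many objects in expectation under honest reporting, whatever the true fully mixed distribution is.*

*Proof.* Necessity is Proposition 1.

(a) Ask the agent to name some $\widehat P\in\mathcal P$. Then run the mechanism of Theorem 1 with $g(U)=-\frac12\|U-\widehat P\|^2$. This function has the representation

$$a_2=1,\qquad g_2(z,z')=-\tfrac12\langle e_z-\widehat P,\,e_{z'}-\widehat P\rangle ,$$

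for which $K=3^5$ regardless of $\widehat P$. By (5), the best payment available after naming $\widehat P$ is

$$\Phi(P)-\tfrac12c(P)\min_\sigma\|\sigma P-\widehat P\|^2 ,$$

where $c(P)>0$ and $\Phi(P)$ do not depend on $\widehat P$. This is maximal exactly when $\widehat P=\sigma P$ for some $\sigma$. As $\mathcal P$ is swap-free, that forces $\sigma=\mathrm{id}$ and $\widehat P=P$. By Theorem 1, the only optimal continuation is honest.

(b) Let $Z$ be the union, over $\sigma\ne\mathrm{id}$, of the closures of the sets $\sigma\mathcal P$. It is closed, and separation says that it is disjoint from $\mathcal P$. Every closed subset of a Euclidean space is the zero set of a nonnegative smooth function. Let $g$ be such a function for $Z$, scaled as in Lemma 1. Then

$$g(P)>0=g(\sigma P)\qquad\text{for all }P\in\mathcal P,\ \sigma\ne\mathrm{id},$$

and Theorem 1 gives strict truthfulness. □

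A swap-free class is separated if it is open, because each $\sigma\mathcal P$ is then an open set disjoint from $\mathcal P$. It is also separated if it is a relatively closed subset of the fully mixed, stochastically relevant beliefs. On such classes, extra reports do not enlarge what is possible.

In general the two conditions differ. For binary signals and binary peer reports, take the fully mixed, stochastically relevant beliefs with $\mu(1)>\frac12$, and add the positively correlated ones with $\mu(1)=\frac12$. This class is swap-free but not separated, so it admits a strictly truthful mechanism but no minimal one.

The minimal mechanism also serves an agent who is unsure of $P$ and learns from her own signals. If her prior is concentrated on $\mathcal P$, a dishonest strategy loses at every belief she considers possible, and so it loses on average.

To illustrate the theorem, let $\mathcal Y=[k]$ and consider three open, swap-free classes.

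*Ordinal scales.* The mean peer rating $\sum_y y\,p_x(y)$ is strictly increasing in $x$. This allows every agent her own unknown degree of harshness and accuracy.

*Self-predicting beliefs* (Jurca and Faltings 2011). The ratio of $p_x(y)$ to the prior probability of $y$ is uniquely maximized at $y=x$.

*Best agreement.* Let $\mathcal A$ consist of the fully mixed, stochastically relevant beliefs with $\operatorname{tr}P>\operatorname{tr}\sigma P$ for all $\sigma\ne\mathrm{id}$. Such an agent expects to agree with her peer more often than she would after renaming her evaluations. Here one can simply take $g(U)=\operatorname{tr}U$, with $a_1=1$ and $g_1(r,y)=\mathbb 1_{r=y}$.

The class $\mathcal A$ contains every fully mixed, stochastically relevant homogeneous belief, since for these

$$\operatorname{tr}P-\operatorname{tr}\sigma P=\tfrac12\sum_{x,\omega}R(\omega)\big(R(x\mid\omega)-R(\sigma(x)\mid\omega)\big)^2>0 .$$

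Its $k!$ relabelings are disjoint and cover almost all beliefs. So $\mathcal A$ occupies a fraction $1/k!$ of the simplex, the most that a measurable swap-free class can occupy. At almost every belief outside $\mathcal A$, the same mechanism strictly incentivizes the agent to translate her evaluations by the bijection that best matches her peer's.

### Dishonest Peers

So far, $P$ has described honest peers. Let $\mathcal Y=[k]$, and suppose that the peer uses a stationary strategy, given by a row-stochastic matrix $Q$. The agent's belief becomes $PQ$. We say that honesty is *dominant on* $\mathcal P$ if, for all $P\in\mathcal P$ and all $Q$, it is optimal at $PQ$, and uniquely so whenever $PQ$ is stochastically relevant. At stochastically relevant beliefs, this excludes the equilibria in which all agents rename their evaluations.

**Theorem 3.** *Let $\mathcal P$ be an open class with $\mathcal Y=[k]$, and let $\mathcal M$ be the set of its marginals $\mu$. Honesty can be made dominant on $\mathcal P$ if and only if $\sigma\mu\notin\mathcal M$ for all $\mu\in\mathcal M$ and $\sigma\ne\mathrm{id}$. In that case a minimal mechanism suffices.*

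*Proof.* Assume the condition. Since $\mathcal M$ is open in the simplex, there is a smooth nonnegative function of the marginal that is positive, within the simplex, exactly on $\mathcal M$. Use it as $g$, scaled as in Lemma 1. The peer cannot change the agent's marginal, so $g(PQ)>0=g(\sigma PQ)$ for all $\sigma\ne\mathrm{id}$. Theorem 1 gives the claim.

Conversely, let $P,P'\in\mathcal P$ have marginals $\mu$ and $\sigma\mu$, with $\sigma\ne\mathrm{id}$. Let $p$ and $p'$ be their matrices of posteriors. By openness, we may mix these slightly with the identity matrix and assume that they are invertible. Let $E$ be the matrix with all entries $1/k$, let $H=I-E$, and put

$$Q=E+\varepsilon\,p^{-1}H,\qquad Q'=E+\varepsilon\,(p')^{-1}(\sigma H).$$

For small $\varepsilon>0$ these are row-stochastic. They satisfy $pQ=E+\varepsilon H$ and $p'Q'=E+\varepsilon\,\sigma H$. Hence $P'Q'=\sigma(PQ)$, and both beliefs are fully mixed and stochastically relevant. By Proposition 1, no mechanism is strictly truthful at both. □

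For example, it suffices that the designer knows how the agent ranks her own evaluations by frequency, with no ties.

### Adaptive Stopping Is Necessary

Our mechanism waits for labels to recur, and an agent who abandons a label may never be paid. One might prefer to draw the number of objects in advance, as Radanovic and Faltings (2015) do. This already fails on the best agreement class. The proof is a local version of the zero-row argument of Kong (2026).

**Proposition 2.** *Let $k\ge3$. No minimal mechanism whose number of objects is drawn in advance, with finite mean, is strictly truthful on $\mathcal A$. This holds even if the agent is restricted to stationary strategies.*

*Proof.* Suppose there is one, and let $F$ be as in Proposition 1. Conditional on $n$ objects, the expected payment is a homogeneous polynomial in $U$ whose partial derivatives lie in $[0,n]$ on the simplex. The averaged gradient $G(U)$ is therefore continuous on the closed simplex, and it gives the derivative of $F$ along segments. Write $G_a$ for its $a$th row. Reporting $b$ in place of $a$ with small probability cannot help, so

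$$\langle G_a(P)-G_b(P),\,p_a\rangle\ge0\qquad\text{for all }P\in\mathcal A. \tag{9}$$

Let $\mathcal N$ be the convex set of distributions that have last row zero, have all other entries positive, and lie in a small open ball around $\frac1{k-1}\mathrm{diag}(1,\dots,1,0)$. Take $U\in\mathcal N$ and a fully mixed $p$ different from the posteriors of $U$. Then $(1-\varepsilon)U+\varepsilon\,e_kp^{\top}\in\mathcal A$ for small $\varepsilon>0$.

Letting $\varepsilon\to0$ in (9) gives, for every $a<k$,

$$\langle G_k(U)-G_a(U),\,p\rangle\ge0,\qquad\langle G_a(U)-G_k(U),\,p_a\rangle\ge0 .$$

The first inequality holds for a dense set of $p$, so $G_k\ge G_a$ coordinatewise. As $p_a$ is fully mixed, the second forces $G_k=G_a$. All rows of $G$ thus coincide on $\mathcal N$, and $F$ takes equal values at any two points of $\mathcal N$ with equal column sums.

Fix $U\in\mathcal N$, and form $P$ by moving a small fraction of each of rows 1 and 2 into row $k$. Then $P\in\mathcal A$. Since $P$ arises from $U$ by a stationary strategy and $U$ is a limit of beliefs in $\mathcal A$, continuity gives $F(P)\le F(U)$.

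An agent with belief $P$ who reports 1 in place of $k$ produces some $U'\in\mathcal N$ with the same column sums as $U$. She earns $F(U')=F(U)\ge F(P)$, which contradicts strict truthfulness. □

## Conclusion

For sequential mechanisms with bounded payments, we have characterized the classes of fully mixed private beliefs that admit strict truthfulness. Given stochastic relevance, heterogeneity is an obstacle only when one admissible belief is a relabeling of another or, for minimal mechanisms, a limit of such relabelings. No rank condition is needed, and consistent reporting is a consequence of the incentives.

The construction is not efficient. The bound in Lemma 3 is doubly exponential in the inverse probability of the rarest evaluation, and the loss from a lie can be very small. It remains open how many objects a given class requires, and how strong the incentives can be when evaluations are costly.
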